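# The exact balance between variance and metric drift in a variable metric proximal stochastic gradient method

Claude

*Autonomous unpublished manuscript*

*Keywords:* Variable metric; Stochastic optimization; Almost sure convergence; Sample size; Classification problem

**Abstract.** Cascarano, Franchini, Kobler, Porta and Sebastiani proved that the iterates of a variable metric proximal stochastic gradient method converge almost surely on convex problems. They require both the standard deviations of the gradient errors and the increments of the metric to be summable. We replace these two hypotheses by one weaker condition, which is necessary and sufficient for convergence to be guaranteed. It allows the errors to be non-summable while the metric never settles. For example, with metric increments of order $k^{-p}$, variances of order $k^{-q}$ and learning rates chosen before sampling, the condition is $q>\max\{1,2-p\}$. For $\ell_1$-regularized linear classifiers and summable metric increments we go further. Any sample size growing faster than $\log k$ gives convergence, even with a non-monotone line search and non-unique solutions, and this threshold is sharp.

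## 1. Introduction

Training a classifier usually means balancing the fit to the data against a regularizer. This leads to the problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where the losses $f_i$ are smooth and $R$ is convex. For large $N$, the gradient $\nabla F(x_k)$ is replaced by the gradient $g_k$ of the average loss $f_{\mathcal N_k}$ over a random sample $\mathcal N_k$ of size $N_k$. Building on [2], Cascarano et al. [1] study the iteration

$$x_{k+1}=\operatorname{prox}^{D_k}_{\alpha_kR}\big(x_k-\alpha_kD_k^{-1}g_k\big),\tag{2}$$

with scaling matrices $D_k$ and learning rates $\alpha_k$ bounded away from zero.

Let $\varepsilon_k$ bound the conditional variance of $g_k$, and let $D_{k+1}\preceq(1+\zeta_k)D_k$. The main result of [1], its Theorem 3, states that for convex $F$ the iterates converge almost surely (a.s.) to a solution. It assumes a decrease of $P$ in expectation, a non-increasing sequence $\{\varepsilon_k\}$, and

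$$\sum_k\sqrt{\varepsilon_k}<\infty,\qquad\sum_k\zeta_k<\infty.\tag{3}$$

These conditions mirror the deterministic theory of Combettes and Vũ [3]. They have two costs: (i) independent samples must grow faster than $k^2$; (ii) the metric must converge, so it eventually stops adapting.

For a *fixed* metric and deterministic learning rates, $\sum_k\varepsilon_k<\infty$ is known to suffice; see Atchadé, Fort and Moulines [4, Theorem 6] and Rosasco, Villa and Vũ [5, Theorem 3.2]. Recent work treats unbounded variance with vanishing learning rates in the Euclidean metric [6], preconditioning with growing samples in variational inference [7], and the effect of a drifting preconditioner on the central limit theorem [8]. For unregularized least squares and logistic regression, So [9] derives rates from the decay rate of the errors. To our knowledge, none of these works determines how much noise the iterates of (2) tolerate for a given drift of the metric.

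*Contributions.* We determine this amount exactly.

- We cut the iterations into blocks on which $\zeta_k$ sums to about one. Theorem 1 shows that it suffices to add the variances within each block and to sum the square roots over the blocks. A second series accounts for learning rates that depend on the current sample. The theorem contains [1, Theorem 3], and it also applies in cases where *both* series in (3) diverge.
- Theorem 2 shows that this condition is necessary, with no monotonicity or regularity assumption on the sequences.
- Theorem 3 covers the convex classification problems tested in [1]. It keeps the metric hypothesis of [1] and lowers the sampling requirement to $N_k/\log k\to\infty$. Even for a fixed metric, the results in [4,5] need $\sum_k1/N_k<\infty$.

Several ideas in the proofs have earlier sources. Comparing a stochastic iteration with noiseless trajectories on successive windows is classical in stochastic approximation [10]. To join these trajectories we prove a length estimate, Lemma 3, in the spirit of the theory of self-contracted curves [11–13]. Its special case of exact projections onto decreasing convex sets follows from that theory, and Böhm and Daniilidis [14] showed that Euclidean proximal gradient iterates are self-contracted. The decomposition into phases in its proof is a device from the study of random products of contractions [15]. The use of rare large errors in Theorem 2 recalls the counterexample of Reddi, Kale and Kumar [16].

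*Notations*

- $\mathcal M_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_D^2=x^TDx$.
- $\operatorname{prox}^D_{\alpha R}(x)$ is the minimizer of $R(y)+\frac1{2\alpha}\|y-x\|_D^2$. This map is nonexpansive for $\|\cdot\|_D$.
- An *interval* is a set of consecutive integers. The letter $C$ denotes deterministic constants that may change from line to line.

## 2. The method and its convergence analysis

We make the following assumptions on (1). The finite-sum structure is not used in this section.

(i) $R$ is proper, convex and lower semicontinuous.

(ii) $F:\mathbb R^d\to\mathbb R$ is convex and $\nabla F$ is $L$-Lipschitz, with $L>0$.

(iii) $X^*=\operatorname{argmin}P$ is non-empty. We write $P^*=\min P$.

Fix $x_0\in\operatorname{dom}R$ and put $e_k=g_k-\nabla F(x_k)$. Let $\mathcal F_k$ describe the history before iteration $k$, so that $e_k$, $D_k$ and $\alpha_k$ are $\mathcal F_{k+1}$-measurable. In particular, $D_k$ and $\alpha_k$ may depend on the current sample. We suppose that

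$$\mathbb E(e_k\mid\mathcal F_k)=0,\qquad\mathbb E(\|e_k\|^2\mid\mathcal F_k)\le\varepsilon_k(1+\|x_k\|^2),\tag{4}$$

$$D_k\in\mathcal M_\mu,\qquad D_{k+1}\preceq(1+\zeta_k)D_k,\tag{5}$$

$$0<\underline\alpha\le\alpha_k\le\overline\alpha,\qquad\operatorname{Var}(\alpha_k\mid\mathcal F_k)\le\upsilon_k.\tag{6}$$

Here $\varepsilon_k,\zeta_k,\upsilon_k\ge0$ are deterministic and $\{\upsilon_k\}$ is bounded. One may always take $\upsilon_k=\overline\alpha^2$. With $\beta_k=\sqrt{\upsilon_k\varepsilon_k}$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E(\alpha_ke_k\mid\mathcal F_k)\|\le\beta_k(1+\|x_k\|^2)^{1/2}.\tag{7}$$

For $m\ge0$, define the *block* $I_m$ and its noise level $\rho_m$ by

$$I_m=\Big\{k\ge0:\ m\le\sum_{j<k}\min\{\zeta_j,1\}<m+1\Big\},\qquad\rho_m=\Big(\sum_{k\in I_m}\varepsilon_k\Big)^{1/2}.$$

The condition that replaces (3) is

$$\sum_m\rho_m+\sum_k\beta_k<\infty.\tag{8}$$

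It implies $\sum_k\varepsilon_k<\infty$.

The point $x_{k+1}$ minimizes

$$h_k(y)=g_k^T(y-x_k)+\frac1{2\alpha_k}\|y-x_k\|_{D_k}^2+R(y)-R(x_k).$$

Hence $H_k:=h_k(x_{k+1})\le0$, and strong convexity gives

$$h_k(y)\ge H_k+\frac1{2\alpha_k}\|y-x_{k+1}\|_{D_k}^2\qquad\text{for all }y.\tag{9}$$

In this notation, the decrease condition of [1] is

$$\mathbb E(P(x_{k+1})\mid\mathcal F_k)\le P(x_k)+\gamma\,\mathbb E(H_k\mid\mathcal F_k)+\eta_k,\tag{10}$$

where $\gamma\in(0,1]$ and the $\eta_k\ge0$ are $\mathcal F_k$-measurable and a.s. summable.

We need four lemmas. Lemma 1 is the Robbins–Siegmund theorem, and Lemma 2 gathers standard estimates for one step.

**Lemma 1** ([17]). *Let $A_k,a_k,b_k,c_k\ge0$ be $\mathcal F_k$-measurable. Suppose that $\mathbb E(A_{k+1}\mid\mathcal F_k)\le(1+a_k)A_k+b_k-c_k$ and $\sum_k(a_k+b_k)<\infty$ a.s. Then, a.s., $A_k$ converges and $\sum_kc_k<\infty$.*

Write $T_k(x;e)=\operatorname{prox}^{D_k}_{\alpha_kR}(x-\alpha_kD_k^{-1}(\nabla F(x)+e))$ and $T_k(x)=T_k(x;0)$. The map $T_k$ fixes every point of $X^*$.

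**Lemma 2.** *Suppose that $\vartheta:=\overline\alpha\mu L/2<1$.*

a. *For all $x,z,e$,*
$$\|T_k(x;e)-T_k(z)\|_{D_k}^2\le\|x-z\|_{D_k}^2-2\alpha_ke^T(x-z)+\frac{\overline\alpha^2\mu}{1-\vartheta}\|e\|^2.$$

b. *Let $x^+=T_k(x)$ and $s=x^+-x$. For all $y$,*
$$\alpha_k(P(x^+)-P(y))\le s^TD_k(y-x)-(1-\vartheta)\|s\|_{D_k}^2.$$
*In particular, $\operatorname{dist}(x,\{P\le P(x^+)\})\ge\frac{1-\vartheta}{\mu}\|s\|$.*

**Proof.** a. Let $G=\nabla F(x)-\nabla F(z)$. By nonexpansiveness of the proximal map, the left side is at most

$$\|x-z\|_{D_k}^2-2\alpha_k(G+e)^T(x-z)+\alpha_k\overline\alpha\mu\|G+e\|^2.$$

Now use the cocoercivity inequality $G^T(x-z)\ge\|G\|^2/L$, together with $\|G+e\|^2\le\|G\|^2/\vartheta+\|e\|^2/(1-\vartheta)$.

b. Since $-D_ks/\alpha_k-\nabla F(x)\in\partial R(x^+)$, convexity and the descent lemma give

$$\begin{aligned}P(y)&\ge F(x)+\nabla F(x)^Ts+R(x^+)-\alpha_k^{-1}s^TD_k(y-x^+)\\&\ge P(x^+)-\tfrac L2\|s\|^2+\alpha_k^{-1}\big(\|s\|_{D_k}^2-s^TD_k(y-x)\big).\end{aligned}$$

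The first claim follows because $\alpha_kL\|s\|^2/2\le\vartheta\|s\|^2_{D_k}$. If $P(y)\le P(x^+)$, it yields $(1-\vartheta)\|s\|_{D_k}\le\|y-x\|_{D_k}$, which proves the second. □

The next lemma is deterministic. What matters for us is that the bound is linear in the errors $r_k$, and that the sets need not decrease with $k$.

**Lemma 3.** *For each $c\in(0,1]$ there is a constant $K=K(d,c)$ with the following property. Let $S_1,\dots,S_n\subset\mathbb R^d$ be closed convex sets, any two of which are comparable by inclusion. Let $z_0\in\mathbb R^d$, $z_k\in S_k$ and $r_k\ge0$ satisfy*

$$c\|z_k-z_{k-1}\|\le\operatorname{dist}(z_{k-1},S_k)+r_k,\qquad1\le k\le n.\tag{11}$$

*Then*

$$\sum_{k=1}^n\|z_k-z_{k-1}\|\le K\Big(\max_k\operatorname{dist}(z_0,S_k)+\sum_{k=1}^nr_k\Big).$$

**Proof.** *Step 1: good intervals.* Call such data a *path*. Let $y_k$ be the projection of $z_{k-1}$ onto $S_k$. Let $\nu_k$ be the unit vector along $y_k-z_{k-1}$, or zero if these points coincide, and put

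$$\psi_k(z)=\nu_k^T(y_k-z).$$

This function is 1-Lipschitz and non-positive on $S_k$, and $\psi_k(z_{k-1})=\operatorname{dist}(z_{k-1},S_k)$.

An interval $J=\{a+1,\dots,b\}$ defines a path with starting point $z_a$. Set $Z(J)=\{z_a\}\cup\{z_k,y_k:k\in J\}$ and

$$\ell(J)=\sum_{k\in J}\|z_k-z_{k-1}\|,\qquad r(J)=\sum_{k\in J}r_k,$$

$$p(J)=\max_{k\in J}\psi_k(z_a),\qquad q(J)=\max_{k\in J,\ z\in Z(J)}\psi_k(z).$$

The point $y_k$ is within $\|z_k-z_{k-1}\|$ of both $z_{k-1}$ and $z_k$. Hence

$$0\le p(J)\le q(J)\le\operatorname{diam}Z(J)\le\ell(J).$$

Say that $J$ is *$C$-good* if $\ell(J')\le C(p(J')+r(J'))$ for every non-empty subinterval $J'$. Since $\psi_k(z_0)\le\operatorname{dist}(z_0,S_k)$, it suffices to show that all paths are $K$-good for one $K$. By (11), a single index is $(1/c)$-good. We use two further facts.

(A) *A union of $j$ consecutive $C$-good intervals is $(1+C)^j$-good.*

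Indeed, split a subinterval $J'$ into at most $j$ consecutive good pieces $J'_i$. Then $p(J'_i)\le p(J')+\sum_{l<i}\ell(J'_l)$. So each piece multiplies the quantity $p(J')+r(J')+\sum_{l<i}\ell(J'_l)$ by at most $1+C$.

(B) *If $J$ is $C$-good and $j\le k$ lie in $J$, then $\psi_j(z_k)$ and $\psi_j(y_k)$ are at most $Cr(J)$.*

Indeed, let $i$ be the last index in $\{j,\dots,k\}$ with $S_i\subset S_j$. The case $i=k$ is clear. Otherwise $z_i\in S_j\subset S_l$ for all $l\in J'=\{i+1,\dots,k\}$. Thus $p(J')=0$ and $\ell(J')\le Cr(J)$. Since $\psi_j(z_i)\le0$, the claim follows.

*Step 2: a minimal set of normals.* Call a compact subset $\mathcal V$ of the closed unit ball *tame* if there are $\delta,C>0$ such that every path with all $\nu_k$ within $\delta$ of $\mathcal V$ is $C$-good. The empty set is tame. We must show that the ball is tame, so suppose it is not.

The intersection of a totally ordered family of non-tame compact sets is non-tame, because each of its neighborhoods contains a member of the family. By Zorn's lemma there is a minimal non-tame compact set $\mathcal V$. We shall prove that $\mathcal V$ is tame, which is a contradiction.

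From now on all $\nu_k$ are within $\delta$ of $\mathcal V$. The number $\delta$ is chosen last, and no constant below depends on it once it is small enough. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\mathcal V$. For $u\in\mathcal V$ and $w\in\mathbb R^d$,

$$|(\nu_k-u)^Tw|\le\|\nu_k-u\|\,\|\Pi w\|+\delta\|w\|.\tag{12}$$

Given a finite non-empty set $U\subset\mathcal V$ and $\theta>0$, split an interval from left to right into *$(U,\theta)$-phases*. A phase is complete, and ends, as soon as it contains for each $u\in U$ an index $k$ with $\|\nu_k-u\|\le\theta$. Only the last phase can be incomplete.

If the last index of a phase is removed, there is $u\in U$ such that all remaining normals satisfy $\|\nu_k-u\|>\theta$. For $\delta\le\theta/2$, these normals lie within $\delta$ of $\{v\in\mathcal V:\|v-u\|\ge\theta/2\}$. This set is tame by minimality. Since $U$ is finite, (A) gives the following.

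(C) *For small $\delta$, every union of at most three consecutive $(U,\theta)$-phases is $C(U,\theta)$-good.*

*Step 3: a diameter bound.* Put $\Delta(J)=\operatorname{diam}\Pi Z(J)$. We claim that there is $A\ge1$, depending only on $\mathcal V$ and $c$, such that for small $\delta$ and every $J$,

$$\Delta(J)\le A\big(q(J)+r(J)+\delta\ell(J)\big).\tag{13}$$

This is trivial if $\Pi=0$. Otherwise choose a basis $U_0\subset\mathcal V$ of $\operatorname{span}\mathcal V$, and $\theta_0>0$ such that $\max_{u\in U_0}|u^Tw|\ge2\theta_0\|\Pi w\|$ for all $w$. By (C), every $(U_0,\theta_0)$-phase of $J$ has length at most $E=C(U_0,\theta_0)(q(J)+r(J))$.

Let $z,z'$ be the starting points of two complete phases. For $u\in U_0$, choose $k$ in the phase starting at $z$ with $\|\nu_k-u\|\le\theta_0$. Then

$$\nu_k^T(z-z')=\nu_k^T(z-y_k)+\psi_k(z')\le E+q(J).$$

Apply (12), and repeat the argument with $z$ and $z'$ exchanged. By the choice of $\theta_0$,

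$$\theta_0\|\Pi(z-z')\|\le E+q(J)+\delta\ell(J).$$

If there is a complete phase, every point of $Z(J)$ is within $2E$ of the starting point of one. If there is none, $\ell(J)\le E$. In both cases (13) follows.

*Step 4: summation over phases.* Let $\kappa=1/(20A)$, and let $U\subset\mathcal V$ be a finite $(\kappa/2)$-net of $\mathcal V$. Put $M=|U|$ and $\theta=\kappa/M$, and take $\delta\le\kappa/2$. Split the whole path into $(U,\theta)$-phases $J_1,\dots,J_m$. Write $C_1=C(U,\theta)$, and let $\ell,p,r$ refer to the whole path. By (C), we may assume $m\ge4$.

For $i<m$ and $u\in U$, let $w_{i,u}=y_k$ for some $k\in J_i$ with $\|\nu_k-u\|\le\theta$. Put $w_{m,u}=w_{m+1,u}=z_0$. Define $\hat J_i$ and $E_i$ as follows.

- For $2\le i\le m-2$, let $\hat J_i=J_{i-1}\cup J_i\cup J_{i+1}$ and $E_i=C_1r(\hat J_i)$.
- For $i\in\{m-1,m\}$, let $\hat J_i$ be the whole path and $E_i=C_1r+p$.

By (B) and the definition of $p$, we have $\psi_k(w_{i+1,u})\le E_i$ for $k\in J_{i-1}\cup J_i$. Likewise, $\psi_k(z)\le E_i$ for $k\in J_{i-1}$ and $z\in Z(J_i)$. With $E_i'=E_i+\delta\ell(\hat J_i)$, inequality (12) therefore gives

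$$u^T(z-w_{i-1,u})\ge-\theta\Delta(\hat J_i)-E_i'\qquad\text{for }u\in U,\ z\in Z(J_i)\cup\{w_{i+1,u}\}.\tag{14}$$

Choose $k\in J_i$ and $\bar z\in Z(J_i)$ with $\psi_k(\bar z)=q(J_i)$, and then $\bar u\in U$ with $\|\nu_k-\bar u\|\le\kappa$. Since $\nu_k^T(w_{i+1,\bar u}-\bar z)=\psi_k(\bar z)-\psi_k(w_{i+1,\bar u})$, inequality (12) also gives

$$\bar u^T(w_{i+1,\bar u}-\bar z)\ge q(J_i)-\kappa\Delta(\hat J_i)-E_i'.\tag{15}$$

Let $B_i=\sum_{u\in U}u^T(w_{i,u}-z_0)$. Add to (15) the instance of (14) for $(\bar u,\bar z)$, and its instances for $(u,w_{i+1,u})$ with $u\ne\bar u$. The result is

$$B_{i+1}-B_{i-1}\ge q(J_i)-2\kappa\Delta(\hat J_i)-(M+1)E_i'.$$

Sum over $2\le i\le m$. The left side telescopes to $-B_1-B_2$, which is at most $2MC_1(p+r)$ by (C). We also have $q(J_1)\le C_1(p+r)$ and, because consecutive phases share a point,

$$\sum_i\Delta(\hat J_i)\le5\sum_i\Delta(J_i),\qquad\sum_iE_i'\le5(p+C_1r+\delta\ell).$$

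By (13), the sum $Q=\sum_{i=1}^mq(J_i)$ therefore satisfies

$$Q\le10\kappa A\,Q+C(p+r+\delta\ell)=\tfrac12Q+C(p+r+\delta\ell).$$

Finally, (C) gives $\ell\le C_1(Q+r)\le C_2(p+r+\delta\ell)$, where $C_2$ is independent of the path and of $\delta$. For $\delta\le1/(2C_2)$ we obtain $\ell\le2C_2(p+r)$. The same argument applies to every subinterval, so $\mathcal V$ is tame. □

Lemma 4 shows that the errors within a block add up in quadrature, even when the metric depends on the current sample.

**Lemma 4.** *Assume (4)–(6), (8) and $\overline\alpha<2/(L\mu)$. Let $I=\{a,\dots,b-1\}$ be a finite interval contained in a block. Define $\hat x_a=x_a$ and $\hat x_{k+1}=T_k(\hat x_k)$ for $k\in I$. Then*

$$\mathbb E\Big(\max_{a\le k\le b}\|x_k-\hat x_k\|\ \Big|\ \mathcal F_a\Big)\le C\lambda(I)(1+\|x_a\|),\qquad\lambda(I):=\Big(\sum_{k\in I}\varepsilon_k\Big)^{1/2}+\sum_{k\in I}\beta_k,$$

*where $C$ does not depend on $I$.*

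**Proof.** Put $\Gamma=1+\|x_a\|$, $\zeta_a'=0$ and $\zeta'_k=\zeta_{k-1}$ for $a<k<b$. Since $I$ lies in a block, $\sum_{k\in I}\zeta'_k<1$. Fix $x^*\in X^*$. Lemma 2a with zero error, combined with (5), shows that $\|\hat x_k-x^*\|\le2\mu\|x_a-x^*\|$.

Let $U_a=0$ and $U_k=\|x_k-\hat x_k\|_{D_{k-1}}$ for $k>a$. Both $\hat x_k$ and $U_k$ are $\mathcal F_k$-measurable, and $(1+\|x_k\|^2)^{1/2}\le C(\Gamma+U_k)$. Lemma 2a and (5) give

$$U_{k+1}^2\le(1+\zeta_k')U_k^2-2\alpha_ke_k^T(x_k-\hat x_k)+C\|e_k\|^2.$$

By (4) and (7), there is a constant $C_*$ such that

$$\mathbb E(U_{k+1}^2\mid\mathcal F_k)\le\big(1+\zeta_k'+C_*(\beta_k+\varepsilon_k)\big)U_k^2+2C_*\beta_k\Gamma U_k+C_*\varepsilon_k\Gamma^2.$$

The products $\pi_k=\prod_{j=a}^{k-1}(1+\zeta'_j+C_*(\beta_j+\varepsilon_j))$ lie between 1 and a constant independent of $I$. The variables $V_k=U_k/(\Gamma\sqrt{\pi_k})$ satisfy

$$\mathbb E(V_{k+1}^2\mid\mathcal F_k)\le(V_k+C_*\beta_k)^2+C_*\varepsilon_k.$$

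Define

$$Y_k=\Big(V_k^2+C_*\sum_{j=k}^{b-1}\varepsilon_j\Big)^{1/2}+C_*\sum_{j=k}^{b-1}\beta_j.$$

By Minkowski's inequality,

$$\mathbb E(Y_{k+1}^2\mid\mathcal F_k)^{1/2}\le\Big((V_k+C_*\beta_k)^2+C_*\sum_{j=k}^{b-1}\varepsilon_j\Big)^{1/2}+C_*\sum_{j=k+1}^{b-1}\beta_j\le Y_k.$$

So $Y_k^2$ is a non-negative supermartingale, and $\mathbb P(\max_kY_k\ge t\mid\mathcal F_a)\le\min\{1,Y_a^2/t^2\}$. Integrating in $t$ gives $\mathbb E(\max_kY_k\mid\mathcal F_a)\le2Y_a\le C\lambda(I)$. The lemma follows because $\|x_k-\hat x_k\|\le C\Gamma Y_k$. □

We can now prove the main result.

**Theorem 1.** *Let $\{x_k\}$ be generated by (2) under (4)–(6), and suppose that (8) holds. Assume one of the following:*

a. *$\overline\alpha<2/(L\mu)$;*

b. *condition (10) holds and $\sum_k\zeta_k<\infty$.*

*Then $\{x_k\}$ converges a.s. to a solution of (1). In case a it also converges in mean.*

**Proof.** a. Partition the indices into finite intervals $\tilde I_m=\{a_m,\dots,a_{m+1}-1\}$, $m\ge0$, each contained in a block, with $\sum_m\lambda(\tilde I_m)<\infty$. If all blocks are finite, the blocks themselves will do. Otherwise, cut the infinite block at indices $n_1<n_2<\cdots$ such that $\sum_{k\ge n_j}\varepsilon_k\le4^{-j}$.

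Let $W_m$ be the maximum in Lemma 4 for $\tilde I_m$. We concatenate the noiseless trajectories by setting $z_0=x_0$ and

$$z_{k+1}=T_k(\tilde z_k),\qquad\tilde z_k=\begin{cases}x_k&\text{if }k\in\{a_0,a_1,\dots\},\\z_k&\text{otherwise.}\end{cases}$$

Then $\|x_k-z_k\|\le W_m$ for $a_m<k\le a_{m+1}$.

The sets $S_k=\{P\le P(z_k)\}$ are closed, convex and pairwise comparable, and they contain $X^*$. By Lemma 2b, inequality (11) holds with $c=(1-\vartheta)/\mu$ and $r_{k+1}=2\|\tilde z_k-z_k\|$. Lemma 3 gives, for every $m$,

$$\sum_{k<a_m}\|z_{k+1}-z_k\|\le K\Big(\operatorname{dist}(x_0,X^*)+2\sum_{j<m}W_j\Big).\tag{16}$$

Put $Q_m=1+\sum_{j<m}W_j$. By (16), $1+\|x_k\|\le CQ_m$ for all $k\le a_m$. Lemma 4 then yields

$$\mathbb EQ_{m+1}\le(1+C\lambda(\tilde I_m))\,\mathbb EQ_m.$$

Hence $\mathbb E\sum_mW_m<\infty$. Almost surely, therefore, $W_m\to0$ and, by (16), $\{z_k\}$ has finite length. So $z_k$, $\tilde z_k$ and $x_k$ have a common limit $\bar x$.

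For $x^*\in X^*$, Lemma 2b gives

$$\underline\alpha\,(P(z_{k+1})-P^*)\le\mu\|z_{k+1}-\tilde z_k\|\,\|x^*-\tilde z_k\|\to0.$$

By lower semicontinuity, $\bar x\in X^*$. Since $\sup_k\|x_k\|\le C\sup_mQ_m$ is integrable, the convergence also holds in mean.

b. Here we follow the argument of [1], using (7) for the noise term. Lemma 1 applied to (10) gives $\sum_k\mathbb E(-H_k\mid\mathcal F_k)<\infty$ a.s. For $x^*\in X^*$, inequality (9) and the convexity of $F$ give

$$\|x_{k+1}-x^*\|^2_{D_k}\le\|x_k-x^*\|_{D_k}^2-2\alpha_k\big(H_k+P(x_k)-P^*+e_k^T(x_k-x^*)\big).$$

Put $A_k=\|x_k-x^*\|^2_{D_{k-1}}$. By (5) and (7),

$$\mathbb E(A_{k+1}\mid\mathcal F_k)\le(1+\zeta_{k-1}+C\beta_k)A_k+C\beta_k+2\overline\alpha\,\mathbb E(-H_k\mid\mathcal F_k)-2\underline\alpha(P(x_k)-P^*).$$

By Lemma 1, $A_k$ converges and $P(x_k)\to P^*$ a.s. This holds simultaneously for all $x^*$ in a countable dense subset of $X^*$. It extends to all $x^*\in X^*$ because the norms $\|\cdot\|_{D_k}$ are uniformly Lipschitz. The sequence $\{x_k\}$ is thus bounded and has a cluster point in $X^*$. Taking this point as $x^*$ gives $A_k\to0$. □

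**Remark 1.** Since $\sum_m\rho_m\le\sum_k\sqrt{\varepsilon_k}$, case b with $\upsilon_k=\overline\alpha^2$ contains [1, Theorem 3]. Case a needs neither (10) nor the convergence of either series in (3). Its bound on $\overline\alpha$ is twice the one used in [1, Remark 1] to verify (10).

The next theorem shows that no weaker condition on the three sequences guarantees convergence.

**Theorem 2.** *Let $\varepsilon_k,\zeta_k,\upsilon_k\ge0$, with $\{\upsilon_k\}$ bounded, and suppose that (8) fails. On $\mathbb R^2$ take $F(u,v)=v^2/2$, $R=0$ and $x_0=0$. Let $\mu=3/2$, $\underline\alpha=1/2$ and $\overline\alpha=1$, so that $\overline\alpha<2/(L\mu)$.*

*There are $e_k,D_k,\alpha_k$ satisfying (4)–(6), with $\mathbb E(\|e_k\|^2\mid\mathcal F_k)\le\varepsilon_k$, for which $\{x_k\}$ diverges a.s. If $\sum_m\rho_m=\infty$, then $D_k$ and $\alpha_k$ can be taken $\mathcal F_k$-measurable.*

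**Proof.** Write $x_k=(u_k,v_k)$, and let $s_k$ be independent uniform signs.

*Case 1: $\sum_k\varepsilon_k=\infty$.* Take $D_k=\mathrm{Id}$, $\alpha_k=1$ and $e_k=(\sqrt{\varepsilon_k}s_k,0)$. Then $u_n=-\sum_{k<n}\sqrt{\varepsilon_k}s_k$, which diverges a.s.

*Case 2: $\sum_k\varepsilon_k<\infty=\sum_k\beta_k$.* Keep these $D_k$ and $e_k$, and take $\alpha_k=\frac34+c\sqrt{\upsilon_k}s_k$. Here $c\in(0,1]$ is such that $c\sqrt{\upsilon_k}\le\frac14$ for all $k$. Then, a.s.,

$$u_n=-\frac34\sum_{k<n}\sqrt{\varepsilon_k}s_k-c\sum_{k<n}\beta_k\to-\infty.$$

*Case 3: $\sum_k\varepsilon_k<\infty=\sum_m\rho_m$.* Choose a residue class modulo 3 on which $\sum\rho_m$ diverges. Call $I_m$ *active* if $m$ is in this class and $\rho_m>0$.

For $k$ in an active block $I_m$, take independent Bernoulli variables $B_k$ with means $p_k=\varepsilon_k/(2\rho_m^2)\le\frac12$. The first $k\in I_m$ with $B_k=1$, if there is one, is the *jump time* of the block. Put $\chi_k=\rho_m(B_k-p_k)$ if $k$ lies in an active block $I_m$ with no jump before $k$, and $\chi_k=0$ otherwise.

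Let $\theta_0=0$. Set $\theta_{k+1}=\frac14$ if $k$ is a jump time, and $\theta_{k+1}=\max\{0,\theta_k-\zeta_k/2\}$ otherwise. Define

$$e_k=(0,\chi_k),\qquad D_k^{-1}=\begin{pmatrix}1+\theta_k&\theta_k\\\theta_k&1+\theta_k\end{pmatrix},\qquad\alpha_k=\frac1{1+\theta_k}.$$

The errors are conditionally centered, with variance at most $\rho_m^2p_k\le\varepsilon_k$. Both $D_k$ and $\alpha_k$ are $\mathcal F_k$-measurable. The matrices $D_k^{-1}$ have common eigenvectors, with eigenvalues $1$ and $1+2\theta_k$. Since $2(\theta_k-\theta_{k+1})\le\zeta_k$, condition (5) holds. The iteration becomes

$$v_{k+1}=-\chi_k,\qquad u_{k+1}=u_k-\frac{\theta_k}{1+\theta_k}(v_k+\chi_k).$$

If $k$ is a jump time and the next active block starts at $k'$, then $\sum_{j=k+1}^{k'-1}\zeta_j>1$, so $\theta_{k'}=0$. Consequently $\theta_k\chi_k=0$ for all $k$, and $\theta_kv_k\ne0$ only if $k-1$ is a jump time. Thus $u_k$ is non-decreasing, and a jump at $k\in I_m$ increases it by $\chi_k/5\ge\rho_m/10$.

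The active blocks contain jumps independently, each with probability at least $1-\exp(-1/2)$. Their levels $\rho_m$ are bounded and have infinite sum. Hence $u_k\to\infty$ a.s. □

**Remark 2.** Theorem 2 concerns all errors allowed by a variance bound, which is the setting of [1, Theorem 3]. Particular problems and sampling schemes may tolerate more noise, as Section 4 shows.

## 3. Practical implementation

We now turn (8) into rules for the hyperparameters. From here on each $\nabla f_i$ is $L$-Lipschitz, as in [1].

**Selection of the sample.** Fix the sizes $N_k$ in advance, and draw the indices of $\mathcal N_k$ uniformly, independently of each other and of the past. Then

$$\mathbb E(\|e_k\|^2\mid\mathcal F_k)\le\frac1{N_k}\max_i\|\nabla f_i(x_k)\|^2\le\frac C{N_k}(1+\|x_k\|^2).$$

So (4) holds with $\varepsilon_k=C/N_k$, without a variance test or a bound on the iterates.

**Selection of the scaling matrix.** Let $D_k=\operatorname{diag}(\sqrt{d_k})$, where $d_k=(1-\omega_k)d_{k-1}+\omega_k\hat d_k$ and the weights $\omega_k\in[0,1]$ are deterministic. The vector $\hat d_k$ may be any statistic of the current and past samples, such as the squared centered gradient used in [1]. We only require the entries of $d_0$ and $\hat d_k$ to be clipped to $[\mu^{-2},\mu^2]$. Then (5) holds with $\zeta_k=\mu^4\omega_{k+1}$. The clipping interval stays fixed, whereas in [1, (25)] it shrinks to a point.

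**Selection of the learning rate.** Choose $\alpha_k\in[\underline\alpha,\overline\alpha]$, with $\overline\alpha<2/(L\mu)$, by any rule that uses only earlier samples. Then $\upsilon_k=0$, and for power laws condition (8) becomes explicit.

**Corollary 1.** *Let $\upsilon_k=0$, $\zeta_k\asymp k^{-p}$ with $p\ge0$, and $\varepsilon_k\asymp k^{-q}$. Then (8) holds if and only if*

$$q>\max\{1,\,2-p\}.$$

**Proof.** The inequality $q>1$ is necessary because (8) implies $\sum_k\varepsilon_k<\infty$. Assume it, and let $a_m=\min I_m$.

If $p>1$, only finitely many blocks are non-empty. If $p=1$, then $\log a_m\asymp m$ and $\rho_m^2\le Ca_m^{1-q}$. In both cases (8) holds.

If $p<1$, then $a_m\asymp m^{1/(1-p)}$ and $|I_m|\asymp a_m^p$. Hence $\rho_m\asymp m^{-(q-p)/(2-2p)}$, which is summable exactly when $q>2-p$. □

For instance, the running average $\omega_k=1/k$ gives convergence with $N_k\asymp k^q$ for any $q>1$. By comparison, (3) requires $p>1$ and $q>2$.

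## 4. Application to linear classifiers

We now make three further assumptions.

(iv) $f_i(x)=\phi_i(\xi_i^Tx)$, where $\xi_i\in\mathbb R^d$ and $\phi_i:\mathbb R\to\mathbb R$ is convex and differentiable.

(v) $R$ is polyhedral and $X^*$ is bounded.

(vi) Each $f_i$ is constant on $X^*$.

Since $P$ is constant on $X^*$, each of its convex summands is affine there. So (vi) is automatic when the $\phi_i$ are strictly convex. In particular, (iv)–(vi) hold for the logistic and square losses with $R=\lambda\|\cdot\|_1$, $\lambda>0$. These are the convex problems of [1, Section 4.1]. Their solutions need not be unique.

We allow the non-monotone line search of [1], which enforces

$$f_{\mathcal N_k}(x_{k+1})\le f_{\mathcal N_k}(x_k)+g_k^T(x_{k+1}-x_k)+\frac1{2\alpha_k}\|x_{k+1}-x_k\|_{D_k}^2+\tau_k,\tag{17}$$

with $\tau_k\ge0$. Every $\alpha_k\le1/(L\mu)$ satisfies (17), so backtracking keeps $\alpha_k$ bounded away from zero.

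**Theorem 3.** *Assume (i)–(vi), and let (5) hold with $\sum_k\zeta_k<\infty$. Let $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,\infty)$ satisfy (17) with $\tau_k\to0$ a.s. If the samples are drawn as in Section 3 and*

$$N_k/\log k\to\infty,\tag{18}$$

*then $\{x_k\}$ converges a.s. to a solution of (1).*

*Conversely, there is a least squares problem satisfying (i)–(vi) for which, with $D_k=\mathrm{Id}$ and $\alpha_k=1/L$, convergence to a solution fails a.s. whenever $\{N_k\}$ is non-decreasing and violates (18).*

**Proof.** By Hoeffding's inequality, (18) and the Borel–Cantelli lemma, the relative frequency of each index in $\mathcal N_k$ tends a.s. to $1/N$. Fix such an outcome, with $\tau_k\to0$. Then $f_{\mathcal N_k}\to F$ uniformly on bounded sets. Put $P_k=f_{\mathcal N_k}+R$. From (9), (17) and the convexity of $f_{\mathcal N_k}$,

$$\|x_{k+1}-y\|_{D_k}^2\le\|x_k-y\|_{D_k}^2-2\alpha_k\big(P_k(x_{k+1})-P_k(y)-\tau_k\big),\qquad y\in X^*.\tag{19}$$

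*Step 1: the iterates approach $X^*$.* Fix $\eta>0$. The set $\{x:\operatorname{dist}(x,X^*)=\eta\}$ is compact, so $P-P^*$ has a positive lower bound on it. Hence there is $\sigma>0$ such that, for large $k$, we have $\tau_k\le\sigma$ and $P_k(x)-P_k(y)\ge2\sigma$ for all $x$ in this set and all $y\in X^*$. By convexity, the last inequality extends to every $x$ with $\operatorname{dist}(x,X^*)\ge\eta$.

Let

$$A_k=\min_{y\in X^*}\|x_k-y\|^2_{D_{k-1}}\Big/\prod_{j<k-1}(1+\zeta_j).$$

By (5) and (19), there is $\sigma'>0$ such that $A_{k+1}\le\max\{\mu\eta^2,A_k-\sigma'\}$ for large $k$. Thus $\limsup_kA_k\le\mu\eta^2$. As $\eta$ is arbitrary, $\operatorname{dist}(x_k,X^*)\to0$.

Now let $y$ in (19) be the projection of $x_k$ onto $X^*$. Since $P_k(x_{k+1})-P_k(y)\ge-o(1)$, we obtain $x_{k+1}-x_k\to0$.

*Step 2: a local orthogonality relation.* Let $f_i^*$ and $R^*$ be the constant values of $f_i$ and $R$ on $X^*$. Then

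$$X^*=\{x:\ R(x)\le R^*,\ f_i(x)\le f_i^*\text{ for all }i\}$$

is a polytope. Among its faces whose relative interior contains a cluster point of $\{x_k\}$, choose a face $G$ of largest dimension. Let $\bar x$ be such a cluster point, and let $\mathcal T=\operatorname{span}(G-\bar x)$.

Since $R$ is constant on $G$, the set $\partial R(\bar x)$ is orthogonal to $\mathcal T$. Since $R$ is polyhedral, $\partial R(x)\subset\partial R(\bar x)$ for $x$ near $\bar x$. By (vi), for each $i$ either $\xi_i\perp\mathcal T$ or $\phi_i$ is constant near $\xi_i^T\bar x$.

So on a small closed ball $B$ centered at $\bar x$, all gradients $\nabla f_i$ and all subgradients of $R$ are orthogonal to $\mathcal T$. The optimality condition for (2) gives

$$t^TD_k(x_{k+1}-x_k)=0\qquad\text{if }t\in\mathcal T\text{ and }x_k,x_{k+1}\in B.\tag{20}$$

Shrink $B$ so that it meets only faces containing $G$. By the choice of $G$, every cluster point in $B$ then lies in $G$.

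*Step 3: convergence.* The matrices $(1+\zeta_k)D_k-D_{k+1}$ are positive semidefinite and their traces are summable. Hence $\sum_k\|D_{k+1}-D_k\|<\infty$, and $D_k\to D_\infty\in\mathcal M_\mu$.

Suppose that $x_k\not\to\bar x$. Shrink $B$ again so that $x_k\notin B$ infinitely often. Choose $a_j\to\infty$ with $x_{a_j}\in B$ and $x_{a_j}\to\bar x$. Let $b_j\ge a_j$ be the last index before the next exit from $B$. Since the steps tend to zero, a subsequence of $x_{b_j}$ converges to a point $\bar y$ on the boundary of $B$. By Step 2, $t=\bar y-\bar x$ belongs to $\mathcal T\setminus\{0\}$.

Sum (20) over $a_j\le k<b_j$. Summation by parts gives

$$t^TD_{b_j-1}(x_{b_j}-\bar x)=t^TD_{a_j}(x_{a_j}-\bar x)+\sum_{k=a_j+1}^{b_j-1}t^T(D_k-D_{k-1})(x_k-\bar x).$$

The right side tends to zero, while the left side tends to $t^TD_\infty t>0$. This contradiction proves that $x_k\to\bar x$.

*Step 4: sharpness.* Take $d=1$, $N=2$, $f_{1,2}(x)=(x\mp1)^2/2$, $R=0$ and $D_k=\alpha_k=1$. Then $X^*=\{0\}$, and $x_{k+1}$ is the mean of $N_k$ independent uniform signs. In particular, the iterates are independent.

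For $\eta\in(0,1)$, the large deviation rate of this mean at $\eta$ is at most $\eta^2$. By Cramér's theorem there is $c_\eta>0$ such that

$$\mathbb P(|x_{k+1}|\ge\eta)\ge c_\eta\exp(-2\eta^2N_k)\qquad\text{for all }k.$$

If (18) fails, there is $A$ with $N_k\le A\log k$ for infinitely many $k$. Choose $\eta$ with $2\eta^2A<1$. For those $k$, monotonicity gives

$$\sum_{j\le k}\mathbb P(|x_{j+1}|\ge\eta)\ge c_\eta k^{1-2\eta^2A}.$$

The series therefore diverges. By the second Borel–Cantelli lemma, a.s. $|x_k|\ge\eta$ infinitely often. □

## 5. Conclusions

For convex problems and learning rates below $2/(L\mu)$, condition (8) characterizes the bounds on the variance, the metric drift and the randomness of the learning rate that guarantee convergence of the iterates. For linear classifiers with polyhedral regularizers and summable drift, the threshold for the sample size drops to $\log k$.

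Two questions remain open. The constant in Lemma 3 depends on the dimension and is not explicit, so we obtain no rate for the iterates. Also, our sampling rules fix $N_k$ in advance, and we have not analyzed the rule of [1] that accepts or rejects a sample according to its empirical variance.
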